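# How Many Rewards Does Behavioral Shaping Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who shapes a behavior may raise the criterion as soon as the learner meets it. For intervals on the line, this impatience is known to cost at most a constant factor. We determine what it costs for convex bodies in $\mathbb{R}^d$. Suppose that the rewarded region shrinks by a factor $\gamma\le 1/2$ at each stage, and that a stage ends at its first reward. We show that a bounded number of queries per stage still suffices. In fixed dimension, the optimal number is $\gamma^{-d}$ up to a logarithmic factor, with or without randomization. If a stage ends at its $r$th reward, where $r\le d$, the optimal exponent for deterministic agents is exactly $\lceil d/r\rceil$. As the dimension grows, the optimal deterministic cost with one reward is $(\sqrt d/\gamma)^{(1+o(1))d}$ per stage. For $\gamma=1/2$, even a randomized agent needs $\Omega(d/\log d)$ rewards per stage to achieve a cost polynomial in $d$.

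**Keywords:** shaping; reward; membership queries; convex bodies; computational learning theory

## Introduction

In behavioral shaping, a teacher leads a learner to a difficult behavior by tightening the criterion for reward step by step (Skinner, 1938). Chhabra, Stefankovic, and Jacobs (2007) modeled the criteria as $k$ nested sets, each with $\gamma$ times the measure of its predecessor. An agent queries these sets in order and seeks a point of the last one. The number of queries is its *regret*. For intervals and $\gamma\le 1/2$, they proved that the optimal regret is $\Theta(k/\gamma)$.

Their paper contains two different teachers. The teacher of its opening example moves to the next set the moment the agent is rewarded. The teacher of its formal model lets the agent collect as many rewards from each set as it likes. For intervals the difference is invisible, because their optimal algorithm takes only one reward from each set that it uses. We ask what happens in higher dimensions. Does shaping still work with one reward per stage, and what is an additional reward worth?

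To see the difficulty, let the first set be a strip of area $\gamma$ in the unit square. A reward gives the agent a point of the strip, but need not reveal its direction. The second set, of area $\gamma^2$, could then lie almost anywhere, and finding it takes about $\gamma^{-2}$ queries. One might expect this ignorance to accumulate, since the teacher changes the shape of the set after every reward. We show that the agent can prevent this by choosing the *order* of its queries. If it tries the points farthest from its previous reward first, then two consecutive rewards reveal roughly the direction and length of the set. The known area then bounds the width.

Our results for long shaping sequences are as follows. The first two rows hold up to a factor of $\ln(1/\gamma)$ and constants depending on $d$.

| Setting | Optimal regret per stage | Theorems |
|---|---|---|
| One reward; deterministic or randomized | $\gamma^{-d}$ | 1, 2 |
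| $r\le d$ rewards; deterministic | $\gamma^{-\lceil d/r\rceil}$ | 1, 3 |
| One reward; deterministic; $d\to\infty$ | $(\sqrt d/\gamma)^{(1+o(1))d}$ | 4 |

The closest earlier work is that of Chhabra, Jacobs, and Stefankovic (2007), who gave agents for rectangles, ellipsoids of bounded eccentricity, and general convex bodies. These agents use sampling, ray shooting, and random walks, which draw many rewards from the same set. We know of no earlier bounds for shaping convex bodies with a limited number of rewards in any dimension above one.

Several of our tools have precedents. Enclosing a fixed body by means of successive extreme points is an idea of Betke and Henk (1993), and it also appears in Barequet and Har-Peled (2001) and in the barycentric spanners of Awerbuch and Kleinberg (2008). Our task is to maintain such an enclosure while the body changes after every point. Our randomized lower bound counts answer sequences as in the egg-dropping puzzle (Boardman, 2004), and it resembles the data-rate theorems of control theory (Tatikonda & Mitter, 2004). It exploits the fact that there are about $v^{-d}$ essentially different slabs of volume $v$, a count that also governs the largest convex hole in a random point set (Peres & Yang, 2026). Our deterministic lower bounds use an adversary who answers "yes" generously, as in Elekes (1986) and Bárány and Füredi (1987).

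We first define the model. We then give the basic algorithm, show that its exponent is optimal, and study the dependence on the dimension.

## Formal Model

A *convex body* is a compact convex set with nonempty interior. We write $|K|$ for the volume of $K$, $\|x\|$ for the Euclidean norm, and $\omega_d$ for the volume of the unit ball in $\mathbb{R}^d$. The letter $C$ denotes an absolute constant that may change between occurrences, and $C_L$ denotes a constant depending only on $L$. Throughout, $d\ge2$, $0<\gamma\le1/2$, and $r$ is an integer with $1\le r\le d$.

**Definition 1** (Shaped search with $r$ rewards). *An instance is a sequence of convex bodies $S=S_0\supseteq S_1\supseteq\dots\supseteq S_k=T$ in $\mathbb{R}^d$ with $|S_i|=\gamma^i|S|$. The agent knows $S,\gamma,k,r$ and passes through stages $1,\dots,k$ in order. In stage $i$ it queries the membership oracle $O_i$ of $S_i$. A positive answer is a reward. A stage ends at its $r$th reward, or earlier if the agent chooses.*

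**Definition 2** (Optimal regret). *The regret is the number of queries up to and including the first reward of stage $k$, and is infinite if that reward never comes. We write $D_k(d,\gamma,r)$ for the optimal worst-case regret of a deterministic agent, and $Q_k(d,\gamma,r)$ for the optimal worst-case expected regret of a randomized agent.*

The instance is fixed before the agent tosses its coins. Clearly $Q_k\le D_k$. We count queries only, and not computation. Random guessing without shaping has expected regret $R=\gamma^{-k}$, so a regret linear in $k$ is an exponential improvement.

Our agents never leave a stage early. They therefore also work with a teacher who advances only upon success. Our lower bounds hold even for agents that skip stages.

## Finding a Point in a Convex Body

We first need a small set of points that meets every large convex subset of a known region. The usual reduction to ellipsoids loses a factor $d^{O(d)}$ (see Har-Peled & Jones, 2020). Using polytopes reduces the loss to $C^d$, which will matter in Theorem 4.

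We use two standard facts (Haussler & Welzl, 1987; Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989). First, the class of intersections of $n$ halfspaces in $\mathbb{R}^d$ has VC dimension $h\le2(d+1)n\log_2(3n)$. Second, for every probability measure and every $0<\eta\le1$, some set of at most $(Ch/\eta)\ln(2/\eta)$ points meets every member of this class that has measure at least $\eta$.

**Lemma 1.** *Let $P$ be a convex body and let $V\ge1$. Some set of at most $C^dV\ln(2V)$ points meets every convex body $K\subseteq P$ with $|K|\ge|P|/V$.*

*Proof.* The function $z\mapsto|K\cap(2z-K)|$ vanishes outside $K$ and has integral $2^{-d}|K|^2$. It is therefore at least $2^{-d}|K|$ at some point, which we take as the origin. The body $M=K\cap(-K)$ is the unit ball of a norm $\|\cdot\|_M$.

By the usual packing argument, the dual unit ball has a $1/2$-net $Y$ in the dual norm with at most $5^d$ elements. Then $\|x\|_M/2\le\max_{y\in Y}\langle y,x\rangle\le\|x\|_M$. Hence the polytope $\{x:\langle y,x\rangle\le1/2\text{ for all }y\in Y\}$ lies between $M/2$ and $M$.

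Thus $K$ contains an intersection of $5^d$ halfspaces with volume at least $4^{-d}|K|$. Apply the two facts to the uniform measure on $P$ with $\eta=4^{-d}/V$. □

By a *distance function* we mean a function $f(x)=\|\Phi(x)\|$, where $\Phi$ is an affine map into a Euclidean space and is not identically zero. A single reward can nearly maximize several such functions at once.

**Lemma 2.** *Suppose that the agent knows a convex body $P$ containing the current concept $K$, and knows $V=|P|/|K|$. Let $f_1,\dots,f_L$ be distance functions. With one reward and at most $C^{Ld}V\ln(2V)$ queries, the agent can deterministically find $p\in K$ such that*
$$0<\max_Kf_l\le4^{L^2}f_l(p)\qquad(1\le l\le L).$$

*Proof.* Write $f_l=\|\Phi_l\|$ and $M_l=\max_Kf_l$. Since $K$ has interior points, $M_l>0$. Set $K_0=K$ and $K_l=\frac34y_l+\frac14K_{l-1}$, where $y_l$ maximizes $f_l$ on $K_{l-1}$. These bodies are nested.

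By induction, $K_{l-1}=(1-s)z+sK$ for $s=4^{1-l}$ and some $z\in K$. This body contains $z$, and for each $y\in K$ it contains $w=(1-s)z+sy$. The identity $s\Phi_l(y)=\Phi_l(w)-(1-s)\Phi_l(z)$ gives $sM_l\le2f_l(y_l)$. By the triangle inequality, every $x\in K_l$ satisfies
$$f_l(x)\ge\tfrac34f_l(y_l)-\tfrac14f_l(y_l)\ge4^{-l}M_l.$$
Consequently $\prod_l(f_l/M_l)\ge4^{-L^2}$ on $K_L$, a body of volume $4^{-Ld}|K|$.

Take the set of Lemma 1 for the ratio $4^{Ld}V$. Query its points in order of decreasing $\prod_lf_l$, and stop at the first reward $p$. The set meets $K_L$, so $\prod_l(f_l(p)/M_l)\ge4^{-L^2}$. No factor exceeds $1$, so each factor is at least $4^{-L^2}$. □

We call this procedure a *sweep* of $P$. Algorithm 1 performs $r$ sweeps per stage, each with $L=1$. Number the sweeps $t=1,2,\dots$. Let $K_t=S_{\lceil t/r\rceil}$ be the concept in force during sweep $t$, and let $p_t$ be the point rewarded in that sweep.

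---

**Algorithm 1** Shaped search with $r$ rewards per stage.

**Require:** $S,\gamma,r$, and oracles $O_1,\dots,O_k$.

Set $P_0=S$. For $t=1,2,\dots$:

1. Choose a nonconstant affine function $\lambda_t:\mathbb{R}^d\to\mathbb{R}$ that vanishes at the last $d-1$ rewarded points (at all of them, if there are fewer).
2. Sweep $P_{t-1}$ with the distance function $|\lambda_t|$ to obtain $p_t$. If this is stage $k$, return $p_t$.
3. Rescale $\lambda_t$ so that $\lambda_t(p_t)=1$.
4. If $t<d$, set $P_t=S$. Otherwise put $a=t-d+1$ and
$$\delta_t(x)=\det(p_{a+1}-p_a,\dots,p_t-p_a,\;x-p_a),$$
$$P_t=\{x:\ |\lambda_j(x)|\le4\text{ for }a<j\le t,\ \ |\delta_t(x)|\le d!\,|K_a|\}.$$

---

We claim, by induction on $t$, that for $t\ge d$ the set $P_t$ is a parallelepiped with
$$K_t\subseteq P_t\qquad\text{and}\qquad|P_t|\le8^d\,d!\,|K_{t-d+1}|.\tag{1}$$

For the inclusion, let $x\in K_t$. For each $j\le t$ we have $x\in K_j$, so Lemma 2 gives $|\lambda_j(x)|\le4$. The simplex with vertices $p_a,\dots,p_t,x$ lies in $K_a$, so $|\delta_t(x)|\le d!\,|K_a|$.

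For the volume, put $u_l=p_l-p_a$ for $a<l\le t$. If $a<j\le t$, then $\lambda_j$ vanishes at $p_a,\dots,p_{j-1}$ and equals $1$ at $p_j$. Its linear part therefore sends $u_l$ to $0$ for $l<j$ and sends $u_j$ to $1$. In particular, the $u_l$ are linearly independent, and we may choose $u$ with $\det(u_{a+1},\dots,u_t,u)=1$. In this basis, the linear part of the map $(\lambda_{a+1},\dots,\lambda_t,\delta_t)$ is triangular with unit diagonal. The map thus preserves volume, and $|P_t|=8^{d-1}\cdot2\,d!\,|K_a|$. This proves (1).

The stages of sweeps $t+1-d$ and $t+1$ differ by at most $\lceil d/r\rceil$. Hence (1) gives
$$|P_t|/|K_{t+1}|\le8^d\,d!\,\gamma^{-\lceil d/r\rceil}.$$
This also holds for $t<d$, when the ratio is $\gamma^{-\lceil(t+1)/r\rceil}$. There are at most $rk$ sweeps, and Lemma 2 bounds the cost of each. We have proved:

**Theorem 1.** *Algorithm 1 solves every instance, and*
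$$D_k(d,\gamma,r)\le(Cd)^d\,\gamma^{-\lceil d/r\rceil}\ln(1/\gamma)\,k.$$

In particular, one reward per stage gives regret $O(\log R)$ whenever $d$ and $\gamma$ are fixed. The proof uses only that the volumes are known and that consecutive volumes have ratio at least $\gamma$. Shrinking rates above $1/2$ can therefore be handled by skipping oracles, as in Chhabra, Stefankovic, and Jacobs (2007).

## Rewards are Necessary

A run with few rewards is described by the times at which they occur, so it carries little information. We show that the agent must nevertheless learn all $d$ parameters of a thin slab, because it cannot know toward which corner of the slab the teacher will finally move.

**Theorem 2.** *There is an absolute constant $C$ such that, for $k\ge Cd^3\ln(1/\gamma)$,*
$$Q_k(d,\gamma,r)\ge\frac r6\,\gamma^{-d/r}\,k.$$

*Proof.* Let $\Delta=\{x\in[0,1]^d:\sum_jx_j=1\}$, and let $S$ be the $d$-dimensional prism $\Delta\times[0,1]$. Put $n=k-2(d-1)$. For $\theta\in[0,1]^d$ and $J\in\{1,\dots,d\}$, define
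$$S_i=\{(x,y):x\in\Delta,\ 0\le y-(1-\gamma^i)\langle\theta,x\rangle\le\gamma^i\}\qquad(0\le i\le n),$$
$$S_{n+l}=\{(x,y)\in S_n:x_J\ge1-\gamma^{l/(d-1)}\}\qquad(1\le l\le2(d-1)).$$
The first formula contracts the fiber over $x$ toward the height $\langle\theta,x\rangle$. The second contracts the base toward its $J$th vertex. The bodies are convex and nested, and $|S_i|=\gamma^i|S|$. Every point of $T$ has $x_J\ge1-\gamma^2\ge3/4$.

Suppose that an agent has expected regret at most $Q=\frac r6\gamma^{-d/r}k$ on each of these instances. Draw $\theta$ uniformly, and run the agent once for each $J$, using the same coins. The $d$ runs coincide through stage $n$. Call $\theta$ *good* if this common part has at most $2Q$ queries and each full run has at most $4dQ$ queries. By Markov's inequality, this fails with probability at most $\frac12+d\cdot\frac1{4d}$. We may therefore fix the coins so that the good $\theta$ have volume at least $1/4$.

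The *record* of a good $\theta$ is $(I_0,I_1,\dots,I_d)$. Here $I_0$ is the set of times of the rewards in the common part, and $I_J$ is the set of times of the later rewards in run $J$. The record determines all the answers, and hence the final point $(x^J,y^J)$ of every run.

Let $\theta$ and $\theta'$ have the same record. Each final point lies in $S_n$ for both parameters, so
$$|\langle\theta-\theta',x^J\rangle|\le\frac{\gamma^n}{1-\gamma^n}\le2\gamma^n\qquad\text{for every }J.$$
Choose $J$ to maximize $|\theta_J-\theta'_J|$. Since $x^J_J\ge3/4$, the left side is at least $\frac12\|\theta-\theta'\|_\infty$. The parameters with a given record therefore lie in a cube of side $4\gamma^n$.

We now count records. Put $s=2\gamma^{d/r}\le1$. The number of possible sets $I_0$ is at most
$$\sum_{j\le rn}\binom{\lfloor2Q\rfloor}{j}\le s^{-rn}(1+s)^{2Q}\le2^{-rn}\gamma^{-dn}e^{2rk/3}.$$
For $J\ge1$, the set $I_J$ has at most $2dr$ elements, so it takes at most $(4dQ+1)^{2dr}$ values. The cubes cover the good parameters, and therefore
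$$\tfrac14\le4^d\,2^{-rn}e^{2rk/3}(4dQ+1)^{2d^2r}.$$
Take logarithms, divide by $r$, and use $4dQ+1\le d^2\gamma^{-d}k$. We obtain
$$(\ln2-\tfrac23)\,k\le3d+2d^2\ln(d^2\gamma^{-d}k).$$
Since $\ln2>2/3$, this is false for $k\ge Cd^3\ln(1/\gamma)$ when $C$ is large enough. □

Theorems 1 and 2 have the same exponent whenever $r$ divides $d$, and in particular for one reward. Theorem 2 also shows that, at $\gamma=1/2$, regret $d^{O(1)}k$ requires $r=\Omega(d/\log d)$.

When $r$ does not divide $d$, the ceiling in Theorem 1 might look like a defect of the algorithm. For deterministic agents it is unavoidable. The following lemma describes a teacher who gives away uninformative rewards and then hides.

**Lemma 3.** *Let $\mathcal K$ be a nonempty family of convex bodies, and let $m\ge1$ and $N\ge0$ be integers. Suppose that for every $K\in\mathcal K$, all sets $Y_1,\dots,Y_{m-1}\subseteq K$ of at most $r$ points each, and every set $Z$ of at most $N$ points, there is $K'\in\mathcal K$ with $K'\subseteq K\setminus Z$, $|K'|=\gamma^m|K|$, and*
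$$|\operatorname{conv}(K'\cup Y_j\cup\dots\cup Y_{m-1})|\le\gamma^j|K|\qquad(1\le j<m).\tag{2}$$
*Then $D_k(d,\gamma,r)\ge N\lfloor k/m\rfloor$.*

*Proof.* We prove the bound for every starting body $K\in\mathcal K$, by induction on $k$. It is trivial for $k<m$.

For $k\ge m$, simulate a deterministic agent. In each stage $j<m$, reward exactly the queries that lie in $K$, and let $Y_j$ be the set of rewarded points. Refuse the first $N$ queries made in stages $m$ and later, let $Z$ be the set of these queries, and stop the simulation. If the agent never gets this far, use the sets that it does produce. The construction below then gives it infinite regret.

Take $K'$ from the hypothesis, and let $H_j$ be the hull in (2). Put $S_0=K$. For $j=1,\dots,m-1$ in turn, we have $H_j\subseteq S_{j-1}$. By (2) and continuity, some body $S_j=(1-s)H_j+sS_{j-1}$ with $s\in[0,1]$ has volume $\gamma^j|K|$. It satisfies $H_j\subseteq S_j\subseteq S_{j-1}$. Finally, put $S_m=K'$.

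Every continuation of this sequence agrees with the simulated answers. The remainder of the agent is a deterministic agent for starting body $K'$ and $k-m$ stages, since any further queries to $O_m$ can be answered from $K'$. By induction, some continuation forces $N\lfloor(k-m)/m\rfloor$ more queries. □

**Theorem 3.** *With $m=\lceil d/r\rceil$,*
$$D_k(d,\gamma,r)\ge\left(\tfrac14\gamma^{-m}-2\right)\lfloor k/m\rfloor.$$

*Proof.* Put $M=\lfloor\gamma^{-m}/4\rfloor$, which we may assume is positive. We apply Lemma 3 to the family of all convex bodies, with $N=M-1$. Normalize $|K|=1$.

The sets $Y_j$ contain at most $(m-1)r\le d-1$ points in all, so they lie in a flat $F$ of dimension $d-2$. Some closed halfspace with $F$ in its boundary contains at least half of $K$. This halfspace is a union of closed half-hyperplanes bounded by $F$, indexed by an angle in $[0,\pi]$. Each closed interval of angles cuts from $K$ a convex *wedge* that contains $K\cap F$. The volume of the wedge depends continuously on the interval.

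Choose $M$ wedges of volume $2\gamma^m$ with disjoint interiors. One of them, $W$, has no point of $Z$ in its interior. Contract $W$ toward an interior point until its volume is halved, and call the result $K'$. Then $K'$ avoids $Z$. Each hull in (2) lies in $W$, and $|W|=2\gamma^m\le\gamma^j$ for $j<m$. □

The value of a reward thus follows a staircase. In dimension $10$, the deterministic exponent is $2$ for every $r$ from $5$ to $9$. It falls to $1$ only with the tenth reward.

## Dimension is Important

We now fix $r=1$ and let $d$ grow. The bounds above leave a gap of about $d^d$. For deterministic agents, both bounds can be improved, and the correct factor is $d^{d/2}$.

**Theorem 4.** *For $d\ge256$, $k\ge d^2$, and every integer $L\ge2$,*
$$\left(\frac{\sqrt d}{32}\right)^d\gamma^{-(d-1)}\ \le\ \frac{D_k(d,\gamma,1)}k\ \le\ \left(C_L\sqrt d\right)^d\gamma^{-\frac{L+1}{L-1}d-4}.$$
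*Consequently $D_k(d,\gamma,1)=(\sqrt d/\gamma)^{(1+o(1))d}\,k$ as $d\to\infty$, uniformly in $\gamma\le1/2$ and $k\ge d^2$.*

The proof uses one geometric lemma for each inequality. Put $b_i=i!\,\omega_i$, with $b_0=1$. Stirling's formula gives $b_d\le(C\sqrt d)^d$. Also put
$$\varepsilon=1/L,\qquad A=4^{L^2},\qquad G=(2A\sqrt L)^d.$$

**Lemma 4.** *Let $K_0\supseteq\dots\supseteq K_d$ be convex bodies inside an ellipsoid $E$, and let $q_j\in K_j$. For $1\le j\le d$, let $f_j$ be the distance to the affine hull of $q_0,\dots,q_{j-1}$, measured in the Euclidean metric that makes $E$ a ball of diameter $1$. Suppose that $f_j\le Af_j(q_j)$ on $K_j$ for each $j$. Then $E$ and the points $q_j$ determine an ellipsoid $E'\supseteq K_d$ with*
$$|E'|\le G\,|E|^\varepsilon\,(b_d|K_0|)^{1-\varepsilon}.$$

*Proof.* The statement is affinely invariant. We may assume that $E$ is a ball of diameter $1$, that $q_0=0$, and that $q_j$ lies in the span of the first $j$ coordinate vectors. The numbers $h_j=f_j(q_j)$ are positive because $K_j$ has interior points. The simplex with vertices $q_0,\dots,q_d$ lies in $K_0$, so $\prod_jh_j\le d!\,|K_0|$.

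For $x\in K_d$, put $u_j=f_j(x)^2=x_j^2+\dots+x_d^2$ and $u_{d+1}=0$. Then $u_1\le1$ and $u_j\le(Ah_j)^2$. Therefore
$$\sum_{j=1}^d\frac{x_j^2}{(Ah_j)^{2-2\varepsilon}}\le\sum_{j=1}^d\int_{u_{j+1}}^{u_j}u^{\varepsilon-1}\,du\le L.$$
Let $E'$ be the ellipsoid on which the left side is at most $L$. Its volume is $\omega_dL^{d/2}(A^d\prod_jh_j)^{1-\varepsilon}$. The bound follows because $\omega_d=2^d|E|$. □

**Lemma 5.** *Let $B\subset\mathbb{R}^d$ be a ball of radius $\rho$, and let $Y$ consist of at most $n$ points within distance $2$ of its center. Then*
$$|\operatorname{conv}(B\cup Y)|\le\left(1+\frac4{\rho\sqrt d}\right)^n|B|.$$

*Proof.* Place the center at the origin. Let $H$ be a full-dimensional polytope containing the origin. Let its facets $F$ have outer unit normals $\nu_F$, and let their hyperplanes lie at distances $h_F\ge0$ from the origin. Adding a point $y\ne0$ to the hull adds one pyramid over each facet visible from $y$. With $\pi$ the orthogonal projection along $y$, we get
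$$|\operatorname{conv}(H\cup\{y\})|-|H|=\frac1d\sum_F(\langle y,\nu_F\rangle-h_F)_+\,|F|\le\frac1d\sum_F\langle y,\nu_F\rangle_+\,|F|=\frac{\|y\|}d\,|\pi H|.$$
Here $|F|$ and $|\pi H|$ are $(d-1)$-dimensional volumes, and a point has $0$-dimensional volume $1$. By approximation, the resulting inequality holds for every convex body $H$ containing the origin.

The projection of the hull of a ball and $n-1$ points is a body of the same kind in one dimension fewer. Induction on $n$, in all dimensions at once, and Pascal's rule give
$$d!\,|\operatorname{conv}(B\cup Y)|\le\sum_{j=0}^{\min(n,d)}\binom nj2^j\,b_{d-j}\,\rho^{d-j}.\tag{3}$$
Restricting the following integral to $|t|\le1/\sqrt i$ shows that
$$\frac{b_i}{b_{i-1}}=i\int_{-1}^1(1-t^2)^{(i-1)/2}\,dt\ge2\sqrt{i/e}\ge\sqrt i.$$
Hence $b_d/b_{d-j}\ge\sqrt{d!/(d-j)!}\ge(d!)^{j/(2d)}\ge(\sqrt d/2)^j$. Divide (3) by $d!\,|B|=b_d\rho^d$ and apply the binomial theorem. □

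Algorithm 2 applies Lemma 4 to $d+1$ consecutive rewards. We call one such application a *survey*. If surveys ran one after another, the agent's ellipsoid would become too far out of date. The algorithm therefore staggers up to $L$ of them, and uses Lemma 2 to serve them all with the same reward.

---

**Algorithm 2** Shaped search with one reward per stage in high dimension.

**Require:** $S,\gamma,L$, and oracles $O_1,\dots,O_k$.

Let $E_0$ be the ellipsoid of least volume containing $S$, and let $w=\lceil d/L\rceil$. For $t=1,\dots,k$:

1. Sweep $E_{t-1}$ to obtain $p_t$. Each open survey, opened at some stage $a$, contributes its function $f_{t-a}$ to the sweep and sets $q_{t-a}=p_t$. If no survey is open, use any distance function.
2. If a survey was opened at stage $t-d$, close it and let $E_t$ be its ellipsoid $E'$. Otherwise let $E_t=E_{t-1}$.
3. If $t\equiv1\pmod w$, open a survey with $E=E_t$ and $q_0=p_t$.

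Return $p_k$.

---

*Proof of Theorem 4.* We begin with the upper bound, normalizing $|S|=1$. At most $\lceil d/w\rceil\le L$ surveys are open during any sweep. Lemma 2 therefore supplies the hypothesis of Lemma 4, and by induction $E_t\supseteq S_t$ for all $t$.

Put $U=G^{1/(1-\varepsilon)}b_d$ and $g=(d+w)/(1-\varepsilon)$. We claim that
$$|E_t|\le U\gamma^{t-g}.\tag{4}$$
First apply Lemma 4 to $E_0$, with every $K_j$ equal to $S$, with any $q_0\in S$, and with $q_j$ a maximizer of $f_j$ on $S$. Minimality of $E_0$ gives $|E_0|\le G|E_0|^\varepsilon b_d^{1-\varepsilon}$, that is, $|E_0|\le U$. This proves (4) for $t\le d$.

For $t>d$, the ellipsoid $E_t$ comes from a survey opened at a stage $a$ with $t-d-w<a\le t-d$. By Lemma 4 and induction,
$$|E_t|\le G\,(U\gamma^{a-g})^\varepsilon(b_d\gamma^a)^{1-\varepsilon}=U\gamma^{a-\varepsilon g}=U\gamma^{a+d+w-g}\le U\gamma^{t-g}.$$
This proves (4).

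Every sweep thus has volume ratio $V\le U\gamma^{-g-1}$. We have $U\le(C_L\sqrt d)^d$, $g+1\le\frac{L+1}{L-1}d+3$, and $\ln(2V)\le C_L^d/\gamma$. Lemma 2 now gives the upper bound.

For the lower bound, we apply Lemma 3 to the family of balls. Put $\rho_0=8\gamma/\sqrt d\le\gamma$. Let $m$ be the largest integer with $\gamma^{m/d}\ge\rho_0$, and put $\rho=\gamma^{m/d}$. Then
$$d\le m\le d^2,\qquad\rho\le\tfrac12,\qquad\rho^d<\rho_0^d/\gamma.$$
Set $N=\lceil(2\rho)^{-d}\rceil-1$.

We may take $K$ to be the unit ball. Since $N\rho^d<2^{-d}$, the closed balls of radius $\rho$ about the points of $Z$ do not cover $\frac12K$. Let $K'$ be the ball of radius $\rho$ about an uncovered point of $\frac12K$. Then $K'\subseteq K\setminus Z$ and $|K'|=\gamma^m|K|$. Moreover,
$$1+\frac4{\rho\sqrt d}\le1+\frac1{2\gamma}\le\frac1\gamma,$$
so Lemma 5 with $n=m-j$ gives (2).

For $d\ge256$ and $k\ge d^2$, we have $N\ge\frac\gamma2\big(\sqrt d/(16\gamma)\big)^d$ and $\lfloor k/m\rfloor\ge k/(2d^2)$. Since $4d^2\le2^d$, Lemma 3 gives the lower bound.

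The last assertion of the theorem follows because $L$ can be any fixed integer, however large. □

## Summary

We asked whether shaping survives a teacher who raises the criterion at every success. For convex concepts in any fixed dimension it does, and the regret remains logarithmic in the rarity of the target. The cost per stage is $\gamma^{-d}$ up to a logarithmic factor, so the known rate $1/\gamma$ for intervals is the first case of a general law. For deterministic agents, $r$ rewards per stage lower the exponent to exactly $\lceil d/r\rceil$, and the one-reward cost in high dimension is $(\sqrt d/\gamma)^{(1+o(1))d}$ per stage.

Three gaps remain. First, the factor $\ln(1/\gamma)$ in Theorem 1 comes only from Lemma 1, and whether it can be removed there is a form of Danzer's problem (Bambah & Woods, 1971). Second, when $r$ does not divide $d$, we have only placed the randomized exponent between $d/r$ and $\lceil d/r\rceil$. Third, we do not know whether a randomized agent with one reward per stage can avoid the factor $d^{d/2}$.
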